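# Worst-Case Broadcast Counts in Distributed Nash Equilibrium Seeking with a Stochastic Event Trigger

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the broadcasts made by the stochastic event-triggered Nash equilibrium (NE) seeking algorithm of Huo et al. Its threshold is a weighted local disagreement plus a random floor of order $\delta$, and the usual exclusion of Zeno behavior allows order $\delta^{-1/2}$ broadcasts per unit time. We consider Lipschitz, strongly monotone games with $N$ players and scalar actions on strongly connected digraphs, where each player's estimate of itself is its action. We show that, from bounded states and on every sample path, the count per unit time is polylogarithmic in $1/\delta$. For $N\ge4$ and disagreement weights in the range proposed by Huo et al., it is $O(\ln^{N-2}(1/\delta))$ up to a squared double logarithm, which disappears for smaller weights. An explicit digraph attains the exponent $N-2$. The count by time $T$ is therefore polynomial in $T$ for every exponential decay rate of the floor, and it has order $T^2$ in a convergent three-player example. If the self-estimate is instead a separate state, order $\delta^{-1/2}$ broadcasts can occur in unit time.

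*Key words:* Nash equilibrium; Event-triggered communication; Communication rate; Zeno behavior.

## 1 Introduction

Non-cooperative games model the competition for shared resources in power grids and wireless networks. When players hear only their neighbors, they can reach a Nash equilibrium (NE) by combining gradient play with consensus on estimates of the joint action (Ye and Hu (2017); Gadjov and Pavel (2019)). In a battery-powered network, the number of messages is a major part of the cost of such a method.

Event triggering is meant to keep this number small. Zhang et al. (2021) brought the dynamic trigger of Yi et al. (2019) to games. Huo et al. (2023) proposed a stochastic trigger for constrained games on digraphs. Its threshold has two parts: the player's disagreement with its neighbors, and a random floor proportional to $\delta(t)=\delta_0e^{-\eta t}$. They study convergence and Zeno behavior, compare communication rates by simulation, and leave the quantification of the rate open. Later work reduces the size of each message in discrete time (Chen et al. (2023); Ren et al. (2026)).

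The available guarantees on event times mostly take one of three forms; see the survey of Nowzari et al. (2019). If the floor decays more slowly than the state, inter-event times are bounded below (Seyboth et al. (2013)), but this tuning requires a bound on the convergence rate. The trigger can also be redesigned to have a minimum inter-event time (Berneburg and Nowzari (2021); Liu et al. (2026)). For an arbitrary decay rate, one discards the disagreement term and excludes Zeno behavior using the floor alone (Yi et al. (2019); Huo et al. (2023)). This last argument permits exponentially many broadcasts by time $T$. Finer descriptions of the traffic exist for linear systems with a centralized trigger (Postoyan et al. (2023); Chen et al. (2026)).

There is a reason for discarding the disagreement term. A local disagreement can vanish while the player is still moving, which causes Zeno behavior when there is no floor (Sun et al. (2018)). In a game, the term does not even contain the gradient that drives the action. We therefore ask: *how many broadcasts does the disagreement term save in the worst case?* For the games and graphs of Assumption 3, our contributions are as follows.

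1) When each player's self-estimate is its action, the term reduces the worst-case count per unit time, from bounded states, from $O(\delta^{-1/2})$ to $O(\ln^N(1/\delta))$. This holds for all step sizes, all positive disagreement weights and all sample paths.

2) For the same algorithm with $N\ge4$ and weights in the range of Huo et al. (2023), the exact worst-case exponent of the logarithm is $N-2$. The lower bound is also pathwise, so no choice of the random process improves this exponent.

3) We give an exponentially convergent run with $\Theta(T^2)$ broadcasts by time $T$. We also show that the polylogarithmic bounds fail when the self-estimate is a separate state.

Section 2 collects preliminaries, and Section 3 formulates the problem. Section 4 proves the upper bounds. Section 5 gives the examples that establish the lower bounds, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbf b_i$ is the $i$th unit vector of $\mathbb R^N$. For a set $S$ of players, $\mathbf y_S$ stacks the vectors $\mathbf y_i$, $i\in S$. Matrices indexed by players act blockwise on such stacks. Unless stated otherwise, positive constants $C,c$ may depend on the graph, the Lipschitz constant and the design parameters. They do not depend on $\delta_0$, time, the initial state or the sample path.

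## 2 Preliminaries

### 2.1 Game theory

Player $i\in\mathcal V=\{1,\dots,N\}$, $N\ge2$, chooses $x_i$ in a nonempty closed interval $\mathcal X_i$ and has a continuously differentiable cost $f_i:\mathbb R^N\to\mathbb R$. Let $\mathcal X=\prod_i\mathcal X_i$, $F_i=\partial f_i/\partial x_i$ and $F=[F_1,\dots,F_N]^T$. The projection onto $\mathcal X$ is denoted by $\mathbb P_{\mathcal X}$ and is non-expansive.

**Definition 1.** A profile $\mathbf x^*\in\mathcal X$ is an NE if each $x_i^*$ minimizes $f_i(\cdot,\mathbf x^*_{-i})$ over $\mathcal X_i$.

### 2.2 Graph theory

The digraph has weights $a_{ij}\ge0$ with $a_{ii}=0$. Player $i$ *hears* $j$ if $a_{ij}>0$. Let $\underline a$ be the smallest positive weight. The Laplacian has entries $L_{ii}=\sum_ja_{ij}$ and $L_{ij}=-a_{ij}$ for $j\ne i$. For $S\subseteq\mathcal V$, let $L_S$ be the principal submatrix on $S$. The *boundary* $\partial S$ consists of the players outside $S$ that some member of $S$ hears.

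**Lemma 2** (Berman and Plemmons (1994)). *If the digraph is strongly connected, then $\ker L$ consists of the constant vectors. If $\emptyset\ne S\ne\mathcal V$ and $D$ is a nonnegative diagonal matrix, then all eigenvalues of $L_S+D$ have positive real parts.*

## 3 Problem Formulation

The following assumption holds throughout.

**Assumption 3.** The digraph is strongly connected. The map $F$ is $l$-Lipschitz and $\mu$-strongly monotone on $\mathbb R^N$.

The NE is then unique and satisfies $\mathbf x^*=\mathbb P_{\mathcal X}(\mathbf x^*-\alpha F(\mathbf x^*))$ for all $\alpha>0$ (Facchinei and Pang (2003)).

Player $i$ keeps an estimate $\mathbf y_i\in\mathbb R^N$ of the joint action, with $y_{ii}=x_i$. Its last broadcast value is $\hat{\mathbf y}_i$, and $\hat{\mathbf y}_i(0)=\mathbf y_i(0)$. Define the event error and the local disagreement by
$$\mathbf e_i=\hat{\mathbf y}_i-\mathbf y_i,\qquad \mathbf z_i=\sum_ka_{ik}(\hat{\mathbf y}_i-\hat{\mathbf y}_k).$$
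With step sizes $\alpha,\beta>0$, the algorithm of Huo et al. (2023) is
$$\dot y_{ii}=R_i(\mathbf y_i):=\mathbb P_{\mathcal X_i}\big(y_{ii}-\alpha F_i(\mathbf y_i)\big)-y_{ii},\tag{1}$$
$$\dot y_{ij}=-\beta\big[z_{ij}+a_{ij}(\hat y_{ij}-\hat y_{jj})\big],\qquad j\ne i.\tag{2}$$
Player $i$ broadcasts as soon as
$$\xi_i(t)>\kappa\exp\big(-c_i\rho_i/\delta(t)\big),\qquad \rho_i=e_{ii}^2+\|\mathbf e_i\|^2-\sigma_i\|\mathbf z_i\|^2.\tag{3}$$
Here $\kappa>1$, $c_i,\sigma_i>0$, and $\xi_i$ is a random process with values in $(a,1)$ for some $a>0$. The floor is $\delta(t)=\delta_0e^{-\eta t}$ with $\delta_0>0$ and $\eta\ge0$. Different initial floors can be absorbed into the $c_i$. Put $\sigma=\max_i\sigma_i$.

An *event* is a simultaneous broadcast by a nonempty set of players. Since an event changes the disagreements, it may cause further events at the same instant. We therefore use *moments*, which are pairs consisting of a time and the number of events so far. Moments are totally ordered. At any moment, $\dot{\mathbf y}_i$ means the right-hand side of (1)–(2).

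We use only two consequences of (3):
$$\rho_i\ge\delta(t)\ln\kappa/c_i\quad\text{just before each broadcast of player } i,\tag{4}$$
$$\|\mathbf e_i\|\le\sqrt{\sigma_i}\,\|\mathbf z_i\|+\nu\sqrt{\delta(t)}\quad\text{at times without events},\tag{5}$$
where $\nu^2=\max_i\ln(\kappa/a)/c_i$. By continuity, (5) also holds at the first and last moments of every instant. All results below hold for every run satisfying (4) and (5), and hence for every sample path.

Let $\mathcal B(t,t')$ be the number of broadcasts in $(t,t']$, so that $\mathcal B(0,T)/(NT)$ is the average communication rate. After the events at time $t$, put
$$E(t)=\max_i\max\{\|\mathbf y_i-\mathbf x^*\|,\|\hat{\mathbf y}_i-\mathbf x^*\|\},\qquad \Lambda(t)=3+\ln\Big(1+\frac{E(t)}{\sqrt{\delta(t)}}\Big).$$
The right-hand side of (1)–(2) is Lipschitz and vanishes when $E=0$. Broadcasts do not increase $E$. By Gronwall's inequality, there is a constant $K$ such that
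$$\|\dot{\mathbf y}_i\|\le KE,\qquad E(t')\le e^{K(t'-t)}E(t)\quad(t'\ge t).\tag{6}$$
By (4), a player moves by at least $c\sqrt{\delta}$ between broadcasts. This excludes Zeno behavior and gives
$$\mathcal B(t,t+1)\le C\big(1+E(t)/\sqrt{\delta(t)}\big)\le Ce^{\Lambda(t)}.\tag{7}$$
This is what the standard argument yields. Our objective is the true worst-case dependence on $\Lambda$.

**Remark 4.** Huo et al. (2023) stipulate $y_{ii}=x_i$ when they define the algorithm, and we follow that definition. Their compact form and their simulation instead let $y_{ii}$ obey the consensus equation. Section 5.3 shows that the two versions have very different communication costs.

## 4 Main Results

We first prove a polylogarithmic bound for all parameters. We then sharpen its exponent and deduce the cost of reaching a given accuracy.

### 4.1 A Polylogarithmic Bound

Fix $t_0\ge0$, and write $r=\sqrt{\delta(t_0)}$ and $\Lambda=\Lambda(t_0)$. We work from the last moment of $t_0$ to the last moment of $t_0+1$. In Sections 4.1 and 4.2, $\theta\in(0,1/2)$ is a sufficiently small constant. Constants hidden in $O(\cdot)$ are independent of $\theta$, whereas $C$ and $c$ may depend on it. By (4),
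$$\|\mathbf z_i\|+r=O(\|\mathbf e_i\|)\quad\text{just before each broadcast of player }i.\tag{8}$$

An *$S$-stretch* is a closed interval of moments, of duration at most $\theta^2$, in which no member of $\partial S$ broadcasts. Let $M(S)$ be the largest number of broadcasts by members of $S$ in an $S$-stretch. Put $M(\emptyset)=0$ and
$$M^-(S)=N+\max_{k\in S}M(S\setminus\{k\}).$$

Divide an $S$-stretch from the left into *sweeps*, which are shortest intervals in which every member of $S$ broadcasts. Group consecutive sweeps in pairs, called *rounds*. Before the last event of a sweep, some $k\in S$ has been silent, so that part of the sweep is an $(S\setminus\{k\})$-stretch. The same holds for an unfinished sweep. Hence
$$\text{a stretch with $n$ complete rounds contains at most $(2n+2)M^-(S)$ broadcasts of $S$.}\tag{9}$$

On an $S$-stretch define
$$\mathbf w=\mathbf z_S-L_S\mathbf e_S=L_S\mathbf y_S+\text{const}.$$
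This vector is continuous in time. At a given moment, the *balanced configuration* $\bar{\mathbf y}$ is the value of $\mathbf y_S$ nearest to the current one for which $\mathbf w=0$. Its *drift* $\mathbf v$ is the value of $\dot{\mathbf y}_S$ at $\mathbf y_S=\hat{\mathbf y}_S=\bar{\mathbf y}$. Write $v=\|\mathbf v\|$. The next lemma says that a group cannot move while remaining balanced.

**Lemma 5.** *We have $\|\mathbf y_S-\bar{\mathbf y}\|=O(\|\mathbf w\|)$ and $v=O(\|L_S\mathbf v\|)$. If $|\partial S|\le1$, then all blocks of $\bar{\mathbf y}$ equal one vector $\mathbf q$, and $\mathbf v_i=R_i(\mathbf q)\mathbf b_i$. If $|\partial S|=1$, this $\mathbf q$ is the value held by the boundary player.*

**PROOF.** The first claim follows from linearity and Lemma 2. Suppose $|\partial S|\le1$. The rows of $L$ sum to zero, so Lemma 2 shows that $\mathbf w=0$ holds exactly at the stated consensus configurations. There (2) vanishes, which gives the formula for $\mathbf v_i$.

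For $S\ne\mathcal V$, the bound on $v$ holds because $L_S$ is invertible. For $S=\mathcal V$, the $i$th entry of the $i$th block of $L\mathbf v$ is $L_{ii}R_i(\mathbf q)$. Thus $\|L\mathbf v\|\ge\underline a\,v$. ∎

**Lemma 6.** *Let $\ell$ be the length of the path of $\mathbf y_S$ during a round, and let $\mathbf v$ be the drift at its end. Then*
$$\|\mathbf w\|+r=O(\ell)\quad\text{throughout the round},\tag{10}$$
$$\|\dot{\mathbf y}_S-\mathbf v\|=O(\ell+\theta^2v)\quad\text{from its end to the end of the stretch}.\tag{11}$$

**PROOF.** During the second sweep, each $\hat{\mathbf y}_k$ with $k\in S$ is a value taken by $\mathbf y_k$ in the round. So $\|\mathbf e_k\|\le\ell$. Just before $i\in S$ broadcasts in that sweep, (8) gives $\|\mathbf z_i\|+r=O(\ell)$, and hence $\|\mathbf w_i\|=O(\ell)$. Since $\mathbf w$ varies by $O(\ell)$ in the round, (10) follows.

Let $\bar{\mathbf y}$ be the balanced configuration at the end of the round. At that moment all $\mathbf y_i$ and $\hat{\mathbf y}_i$, $i\in S$, lie within $O(\ell)$ of $\bar{\mathbf y}_i$. Let $D$ be the largest of these distances over the rest of the stretch. Lipschitz continuity gives $\|\dot{\mathbf y}_S-\mathbf v\|=O(D)$. Therefore $D\le O(\ell)+\theta^2(v+O(D))$. For small $\theta$, this yields $D=O(\ell+\theta^2v)$ and (11). ∎

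**Theorem 7.** *Under Assumption 3, for all $\alpha,\beta,\sigma_i>0$ and $t_0\ge0$, the algorithm (1)–(3) satisfies*
$$\mathcal B(t_0,t_0+1)\le C\Lambda(t_0)^N.$$
*More precisely, $M(S)\le C\Lambda^{|S|}$ for every $S\subseteq\mathcal V$.*

**PROOF.** By (9) and induction on $|S|$, it suffices to show that an $S$-stretch has at most $C\Lambda$ rounds.

Call a round *settled* if $\ell\le\theta v$. If a round is not settled, (11) shows that the next has path length at most
$$\theta^2\big(v+O(\ell+\theta^2v)\big)=O(\theta\ell)\le\ell/2.$$
By (10) and (6), every round has $cr\le\ell\le CE(t_0)$. So there are at most $C\Lambda$ rounds before the first settled one, or in total if none is settled.

Let $\mathbf v$ be the drift of the first settled round. On the rest of the stretch, $\|\dot{\mathbf y}_S-\mathbf v\|=O(\theta v)$. In particular, $v/2\le\|\dot{\mathbf y}_S\|\le2v$ and $0<v\le CE(t_0)$. For small $\theta$, Lemma 5 gives
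$$\|\mathbf w(t')-\mathbf w(t)\|\ge\big(\|L_S\mathbf v\|-O(\theta v)\big)|t'-t|\ge cv|t'-t|.$$
If $t_*$ minimizes $\|\mathbf w\|$ on this part, then $\|\mathbf w(t)\|\ge cv|t-t_*|/2$. A round of duration $\tau$ in this part has $\ell\le2v\tau$. By (10), it satisfies $|t-t_*|+r/v\le C\tau$ throughout. Each such round therefore contributes at least $1/C$ to
$$\int_{|t-t_*|\le1}\frac{dt}{|t-t_*|+r/v}=2\ln(1+v/r)\le C\Lambda.$$
This bounds the number of rounds. Finally, the unit interval is covered by $\lceil\theta^{-2}\rceil$ $\mathcal V$-stretches. ∎

**Remark 8.** The proof does not use (5). Theorem 7 therefore also holds when players postpone broadcasts or check (3) only at sampling times, as long as each broadcast satisfies (4).

### 4.2 The Sharp Exponent

We now assume
$$\sigma\|L\|^2\le1/2.\tag{12}$$
This includes the range $\sigma\le(N-1)/(2N\|L\|^2)$ of Huo et al. (2023). Put
$$\sigma_0=\frac{\underline a^2}{1024N\|L\|^4},\qquad J=\begin{cases}1,&\sigma\le\sigma_0,\\ \ln\Lambda,&\sigma>\sigma_0.\end{cases}$$

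The improvement comes from groups with at most one boundary player. Such a group balances only at consensus, where actions move much faster than estimates. The fastest player and all its listeners then have large disagreements away from a single time. Together they cost only one logarithm.

**Lemma 9.** *Assume (12), and let $S\ne\emptyset$ have $|\partial S|\le1$. For every $S$-stretch there is $p\in S$ such that, with $\mathcal U=\{i\in S:L_{ip}\ne0\}$, the members of $S$ make at most*
$$C\big[JM^-(S)+\Lambda+\Lambda M(S\setminus\mathcal U)\big]\tag{13}$$
*broadcasts. If $\mathcal U=\{p\}$, the factor $\Lambda$ in the last term can be dropped.*

**PROOF.** *Step 1: the motion is nearly straight.* No player broadcasts twice at one instant. At a cost of $N$ broadcasts, we may thus assume that the stretch starts at the last moment of an instant. By (9), we may also assume that it contains a round.

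Wherever (5) holds, $\|\mathbf e_S\|\le\sqrt\sigma(\|\mathbf w\|+\|L\|\|\mathbf e_S\|)+O(r)$. With (12), this gives
$$\|\mathbf e_S\|\le4\sqrt\sigma\|\mathbf w\|+O(r).\tag{14}$$
Events preserve $\mathbf w$ and do not increase $\|\mathbf e_S\|$, so (14) holds at every moment of the stretch.

Take $\ell,\bar{\mathbf y},\mathbf v$ from the first round. By (10) and (14), both $\mathbf y_S$ and $\hat{\mathbf y}_S$ stay within $O(\ell)$ of $\bar{\mathbf y}$ during that round. Hence $\|\dot{\mathbf y}_S-\mathbf v\|=O(\ell)$ there, and $\ell\le\theta^2(v+O(\ell))$. Thus $\ell\le2\theta^2v$. Together with (11), this shows that
$$\|\dot{\mathbf y}_S-\mathbf v\|=O(\theta v)$$
on the whole stretch. Again $0<v\le CE(t_0)$. By Lemma 5, $\mathbf v_k=v_k\mathbf b_k$ for scalars $v_k$. Choose $p$ to maximize $|v_p|$, so that $|v_p|\ge v/\sqrt N$.

Let $t_*$ minimize $\|\mathbf w\|$ on the stretch, and let $\mathbf q$ be the common block of the balanced configuration at $t_*$. Put $m=\|\mathbf w(t_*)\|+r$ and $s=|t-t_*|$. Since $\|\mathbf w\|\le m+2\|L\|vs$, we have for $i,k\in S$
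$$\mathbf y_k=\mathbf q+(t-t_*)v_k\mathbf b_k+O(m+\theta vs),\tag{15}$$
$$\|\mathbf e_S\|\le8\sqrt\sigma\|L\|vs+O(m),\qquad \mathbf z_i=\sum_{k\in S}L_{ik}(\hat{\mathbf y}_k-\mathbf q).\tag{16}$$

*Step 2: exceptional moments.* The *core* is the part of the stretch where $s\le m/(\theta v)$. Regard it as an $S$-stretch of its own. By (10) and the choice of $t_*$, each of its rounds lasts at least $cm/v$. So it has at most $C$ rounds and at most $CM^-(S)$ broadcasts of $S$. Outside the core, $r\le m\le\theta vs$.

Consider a moment before $t_*$, outside the core and after the first sweep. Each $k\in S$ last broadcast within the stretch, at a time $t_*-s_k$ with $s_k\ge s$. If $\sigma>\sigma_0$, call the moment *stale* when $s\le s_k^{3/2}$ for some $k$. If $\sigma\le\sigma_0$, no moment is called stale.

Fix $k$, and consider its silent periods that contain a moment made stale by $k$. From one such period to the next, $\ln(1/s_k)$ is multiplied by at least $3/2$. Since $r/v\le s_k\le\theta^2$, there are at most $C\ln\Lambda$ such periods. The stale moments are therefore covered by at most $CJ$ intervals, each with a silent member of $S$.

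Call a moment *regular* if it lies after the first sweep, lies outside the core, and is not stale. Call an event regular if the moment preceding it is regular. The regular moments form at most $CJ$ intervals. The events that are not regular contain at most $CJM^-(S)$ broadcasts of $S$.

*Step 3: at every regular moment,*
$$\|\mathbf z_i\|\ge cvs\qquad(i\in\mathcal U).\tag{17}$$

Suppose first that $t>t_*$. Let $t_*+\tau_k$ be the later of $t_*$ and the last broadcast time of $k$, so that $0\le\tau_k\le s$. By (15) and (16),
$$\hat{\mathbf y}_k=\mathbf q+\tau_kv_k\mathbf b_k+O(\theta vs).$$
The $\mathbf b_k$ are orthonormal and each row of $L$ has norm at most $\|L\|$. Hence $\|\mathbf z_p\|\le\|L\||v_p|s+O(\theta vs)$. At the first moment of the instant $t$, (5) and (12) give
$$(s-\tau_p)|v_p|\le\|\mathbf e_p\|+O(\theta vs)\le|v_p|s/\sqrt2+O(\theta vs).$$
Thus $\tau_p\ge s/4$ for small $\theta$. This persists through the events at $t$, which cannot decrease $\tau_p$. For $i\in\mathcal U$ we obtain $|z_{ip}|\ge\underline a|v_p|s/4-O(\theta vs)$, which proves (17).

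Suppose now that $t<t_*$. Applying (15) at time $t_*-s_p$ gives $|\hat y_{pp}-q_p|\ge|v_p|s_p/2$. Therefore
$$|z_{ip}|\ge\frac{\underline a\,vs}{2\sqrt N}-\Big|\sum_{k\in S\setminus\{p\}}L_{ik}(\hat y_{kp}-q_p)\Big|.\tag{18}$$
By (15) and (16), the subtracted term is at most $8\sqrt\sigma\|L\|^2vs+O(\theta vs)$. If $\sigma\le\sigma_0$, this is at most $\underline a vs/(4\sqrt N)+O(\theta vs)$, and (17) follows.

If $\sigma>\sigma_0$, we use that $y_{kp}$ obeys (2) for $k\ne p$. At time distance $s'$ from $t_*$, all held values in $S\cup\partial S$ are within $O(m+vs')$ of $\mathbf q$. So $|\dot y_{kp}|=O(m+vs')$ there, and integration gives $|\hat y_{kp}-q_p|=O(m+vs_k^2)$. The moment is not stale, so $s_k^2\le s_k^{1/2}s\le\theta s$. The subtracted term in (18) is thus $O(\theta vs)$, and (17) follows again.

*Step 4: counting.* Let $t'<t$ be two regular broadcast times of $i\in\mathcal U$ on the same side of $t_*$. Just before the second, $\|\mathbf e_i\|\le2v(t-t')$. By (8) and (17), $t-t'\ge c|t-t_*|$. Their distances from $t_*$ therefore differ by a factor of at least $1+c$. These distances lie in $[r/v,1]$, so $\mathcal U$ makes at most $C\Lambda$ regular broadcasts.

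Cut the regular intervals at these broadcasts. This leaves at most $C\Lambda$ intervals in which $\mathcal U\cup\partial S$ is silent. Each contains at most $M(S\setminus\mathcal U)$ broadcasts of $S$, and the event following it contains at most $N$. This proves (13).

If $\mathcal U=\{p\}$, no member of $S$ hears $p$. The whole stretch is then an $(S\setminus\{p\})$-stretch, so the other members make at most $M(S\setminus\{p\})$ broadcasts in total. ∎

**Theorem 10.** *Under Assumption 3, let $N\ge4$ and assume (12). For all $\alpha,\beta>0$ and $t_0\ge0$, the algorithm (1)–(3) satisfies*
$$\mathcal B(t_0,t_0+1)\le C\Lambda(t_0)^{N-2}\ln^2\Lambda(t_0).$$
*If $\sigma\le\sigma_0$, then $\mathcal B(t_0,t_0+1)\le C\Lambda(t_0)^{N-2}$.*

**PROOF.** First let $|\partial S|=1$ and $|S|\ge2$. Theorem 7 gives $M^-(S)\le C\Lambda^{|S|-1}$. It also bounds the last term of Lemma 9 by $C\Lambda^{|S|-1}$, both when $\mathcal U=\{p\}$ and when $|\mathcal U|\ge2$. Hence
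$$M(S)\le CJ\Lambda^{|S|-1}.\tag{19}$$

Now take $S=\mathcal V$. Each $\mathcal V\setminus\{k\}$ has boundary $\{k\}$, so (19) gives $M^-(\mathcal V)\le CJ\Lambda^{N-2}$. Someone hears $p$, so $|\mathcal U|\ge2$. If $|\mathcal U|\ge3$, Theorem 7 gives $M(\mathcal V\setminus\mathcal U)\le C\Lambda^{N-3}$. If $\mathcal U=\{p,p'\}$, no remaining player hears $p$. Then $\mathcal V\setminus\mathcal U$ has boundary $\{p'\}$ and $N-2\ge2$ members, so (19) gives $M(\mathcal V\setminus\mathcal U)\le CJ\Lambda^{N-3}$. In both cases, (13) yields $M(\mathcal V)\le CJ^2\Lambda^{N-2}$. ∎

### 4.3 Communication Cost of a Given Accuracy

In this subsection, $O(\cdot)$ may depend on the initial state and on $\delta_0$.

**Corollary 11.** *Under Assumption 3, the algorithm (1)–(3) has the following properties for every $\eta>0$.*

*(i) $\mathcal B(0,T)=O(T^{N+1})$ as $T\to\infty$. For $N\ge4$, this improves to $O(T^{N-1}\ln^2T)$ under (12), and to $O(T^{N-1})$ if $\sigma\le\sigma_0$.*

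*(ii) Let $N\ge4$ and $\alpha<2\mu/l^2$. Suppose that $\sigma$ is below a positive constant depending only on the graph, and that $\beta$ is sufficiently large. Then $E(t)\to0$ exponentially, and $E\le\varepsilon$ holds permanently after $O(\ln^{N-1}(1/\varepsilon))$ broadcasts.*

**PROOF.** By (6), $\Lambda(t)\le\Lambda(0)+(K+\eta/2)t$. Summing Theorems 7 and 10 over unit intervals proves (i). For (ii), take $\sigma\le\sigma_0$. It remains to prove exponential convergence. The constants below are independent of $\beta$.

Let $\mathbf d$ and $\hat{\mathbf d}$ stack $y_{ij}-y_{jj}$ and $\hat y_{ij}-\hat y_{jj}$ for $i\ne j$. Let $H$ be block diagonal with blocks $L_{\mathcal V\setminus\{j\}}+\mathrm{diag}\{a_{ij}\}_{i\ne j}$. Then $\dot d_{ij}=-\beta(H\hat{\mathbf d})_{ij}-\dot x_j$. By Lemma 2, there is $P\succ0$ with $H^TP+PH=I$. The derivation of (14), with $S=\mathcal V$, gives
$$\|\hat{\mathbf d}-\mathbf d\|\le(1+\sqrt N)\|\mathbf e_{\mathcal V}\|\le4(1+\sqrt N)\sqrt\sigma\|L\|\|\mathbf d\|+C\sqrt\delta.$$
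Assume $16(1+\sqrt N)\sqrt\sigma\|L\|\|PH\|\le1$, and put $W=(\mathbf d^TP\mathbf d)^{1/2}$ and $X=\|\mathbf x-\mathbf x^*\|$. The map $\mathbf x\mapsto\mathbb P_{\mathcal X}(\mathbf x-\alpha F(\mathbf x))$ is a contraction with fixed point $\mathbf x^*$. Hence, almost everywhere,
$$\dot X\le-cX+CW,\qquad \dot W\le-c\beta W+C(X+W)+C\beta\sqrt\delta.$$
Choose $\gamma>0$ small and then $\beta$ large. Then $V=X+\gamma W$ satisfies $\dot V\le-cV+C\beta\sqrt\delta$. Since $E\le C(V+\sqrt\delta)$, the claim follows. ∎

**Remark 12.** The convergence argument follows the Lyapunov analysis of Huo et al. (2023). We include it because their analysis uses the other convention of Remark 4. The new conclusion is the message count. It requires no relation between $\eta$ and the convergence rate, whereas for large $\eta$ the bound (7) gives only a power of $1/\varepsilon$.

## 5 Examples and Lower Bounds

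All examples use the game $f_i=x_i^2/2$, $\mathcal X_i=\mathbb R$, whose NE is $0$. For $N\ge3$, let $\mathcal G_N$ be the strongly connected digraph with nonzero weights
$$a_{1N}=1,\qquad a_{21}=\tfrac12,\qquad a_{k1}=a_{k,k-1}=1\quad(3\le k\le N).$$
Here $\|L\|^2\ge6$, so (12) implies $\sigma\le1/12$.

In Sections 5.1 and 5.2, the only nonzero initial entries are the estimates $u_k=y_{k1}$, $k\ge2$. All other entries stay zero, and player 1 never broadcasts. With $e_k=\hat u_k-u_k$ and $z_k=z_{k1}$, the dynamics become
$$z_2=\tfrac12\hat u_2,\quad\dot u_2=-\beta\hat u_2,\qquad z_k=2\hat u_k-\hat u_{k-1},\quad\dot u_k=-\beta(z_k+\hat u_k)\quad(k\ge3).\tag{20}$$

### 5.1 Nested Bursts

In the first example, each player $k\ge3$ starts balanced and moves in step with its predecessor. Every broadcast of the predecessor restarts a burst of broadcasts by player $k$, so the logarithms multiply along the chain.

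**Theorem 13.** *On $\mathcal G_N$ with $N\ge3$, let $\sigma<1/4$ and $u_k(0)=2^{2-k}$ for $k\ge2$. For all sufficiently small $\delta_0$ and every sample path,*
$$\mathcal B(0,1)\ge c\ln^{N-2}(1/\delta_0).$$
*Thus the exponent $N-2$ in Theorem 10 cannot be lowered.*

**PROOF.** Work on $[0,\tau]$ with $\tau=\delta_0^{1/4}$. By (4), player 2 is silent there when $\beta\tau<\sqrt{\sigma_2}/2$. Initially $z_k=0$ for $k\ge3$, so $\dot u_k(0)=-\beta2^{2-k}$ for all $k\ge2$. By (6), all held values change by $O(\tau)$. Thus
$$u_k(t)=2^{2-k}(1-\beta t)+O(\tau^2).$$
Let $g_k(t)$ be the time since the last broadcast of $k$, counting time $0$ as a broadcast. For $k\ge3$,
$$e_k=2^{2-k}\beta g_k+O(\tau^2),\qquad z_k=2^{3-k}\beta(g_k-g_{k-1})+O(\tau^2).$$
At times without events, (5) gives $g_k\le2\sqrt\sigma|g_k-g_{k-1}|+O(\tau^2)$. Since $2\sqrt\sigma<1$, considering the two signs of $g_k-g_{k-1}$ yields
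$$g_k\le(g_{k-1}+\omega)/2,\qquad\omega=C\tau^2.\tag{21}$$

The broadcasts of $k$ cut $[0,\tau]$ into *gaps*. Let $\ell_k(t)$ be the length of the gap containing $t$. Apply (21) at times approaching its right endpoint, where $g_{k-1}\le g_{k-1}(t)+\ell_k(t)$. This gives
$$\ell_k(t)\le g_{k-1}(t)+\omega.\tag{22}$$

Define $\Phi_0\equiv1$ and
$$\Phi_{n+1}(x)=\int_0^x\frac{\Phi_n(1+s)}{1+s}\,ds.$$
By induction, $\Phi_n(x)\ge\ln^n(1+x)/n!$. Also $\Phi_n(x)/x$ is nonincreasing, since the running average of a nonincreasing function is nonincreasing. Using (22), we obtain
$$\sum_{I\text{ gap of }k}\Phi_n\Big(\frac{|I|}\omega\Big)=\int_0^\tau\frac{\Phi_n(\ell_k/\omega)}{\ell_k}\,dt\ge\int_0^\tau\frac{\Phi_n(1+g_{k-1}/\omega)}{\omega+g_{k-1}}\,dt=\sum_{I\text{ gap of }k-1}\Phi_{n+1}\Big(\frac{|I|}\omega\Big).$$
Iterate from $k=N$, $n=0$ down to player 2, who has a single gap. It follows that player $N$ has at least $\Phi_{N-2}(\tau/\omega)$ gaps. Since $\tau/\omega=\delta_0^{-1/4}/C$, the claim follows. ∎

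### 5.2 A Diverging Communication Rate

Bursts can also recur forever along a single convergent run.

**Theorem 14.** *There is an absolute constant $h_0>0$ with the following property. On $\mathcal G_3$, let $\sigma_i=4h^2$ with $0<h\le h_0$, and let $\eta>4\beta$. Take*
$$u_2(0)\ge\nu\sqrt{\delta_0}/h^2,\qquad u_3(0)=\big(\tfrac12+\tfrac38h\big)u_2(0).$$
*Then, on every sample path, $E(t)\to0$ exponentially and $\mathcal B(0,T)=\Theta(T^2)$ as $T\to\infty$.*

**PROOF.** Put $\bar r(t)=\nu\sqrt{\delta(t)}$ and $\phi=2u_3-u_2$. By (20), $\dot\phi=-3\beta z_3$. Let $0=t_0<t_1<\cdots$ be the broadcast times of player 2, and put $A_n=u_2(t_n)$ and $\omega_n=\phi(t_n)/(hA_n)$. We prove by induction that
$$A_n\ge A_0e^{-2\beta t_n},\qquad|\omega_n-\tfrac34|\le\tfrac18.\tag{23}$$
This holds for $n=0$. In the induction step, the constants in $O(\cdot)$ are absolute.

By (23), $\bar r(t)\le h^2A_n$ for $t\ge t_n$. Until $t_{n+1}$ we have $e_2=\beta A_n(t-t_n)$, so (4) and (5) give
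$$h\le\beta(t_{n+1}-t_n)\le h+h^2,\qquad A_{n+1}=\big(1-\beta(t_{n+1}-t_n)\big)A_n.\tag{24}$$
This propagates the first part of (23).

On $[t_n,t_{n+1})$, put $\zeta=2u_3-A_n=\phi-e_2$. Since $z_3-\zeta=2e_3$, (5) gives
$$|z_3-\zeta|\le4h|z_3|+2\bar r.\tag{25}$$
For $h\le1/8$, it follows that $|z_3|\le2|\zeta|+4\bar r\le2|\phi|+O(hA_n)$. Gronwall's inequality gives $\phi=\phi(t_n)+O(h^2A_n)$. Hence both $\zeta$ and $z_3$ are of the form
$$hA_n\omega_n-\beta A_n(t-t_n)+O(h^2A_n).\tag{26}$$
Integrating $\dot\phi=-3\beta z_3$ yields
$$\phi(t_{n+1})=hA_n\big[\omega_n-3h(\omega_n-\tfrac12)+O(h^2)\big].$$
Divide by $hA_{n+1}=hA_n(1-h+O(h^2))$ to obtain
$$\omega_{n+1}-\tfrac34=(1-2h)(\omega_n-\tfrac34)+O(h^2).$$
This completes the induction for small $h$. By (24), $A_{n+1}\le(1-h)A_n$ and $t_n=\Theta(n)$. All states and held values are $O(A_n)$ on $[t_n,t_{n+1})$, so the run converges exponentially.

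By (23) and (26), $\zeta$ is positive at $t_n$, and both $\zeta$ and $z_3$ are below $-hA_n/16$ just before $t_{n+1}$. So $\zeta$ vanishes in between. At the last moment of that instant, (25) gives $|z_3|\le4\bar r(t_n)$.

Before $t_{n+1}$, the value $z_3$ changes only when player 3 broadcasts, and it then becomes $\zeta$. By (25), each such broadcast at most doubles $|z_3|+2\bar r(t_n)$. The number of broadcasts of player 3 in $(t_n,t_{n+1})$ is therefore at least
$$\log_2\frac{hA_n}{96\,\bar r(t_n)}\ge\frac{(\eta/2-2\beta)t_n}{\ln2}-C.$$
Summing over $n$ gives $\mathcal B(0,T)\ge cT^2$ for large $T$.

Conversely, player 1 is silent, and player 2 broadcasts at most $C$ times per unit time. Theorem 7 with $S=\{3\}$ then gives $\mathcal B(t,t+1)\le C\Lambda(t)$. Since $\Lambda(t)$ grows at most linearly, the upper bound follows. ∎

### 5.3 A Separate Self-Estimate

Finally, consider the other version in Remark 4. There $x_i$ and $y_{ii}$ are distinct states, and both are broadcast. The dynamics are
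$$\dot x_i=\mathbb P_{\mathcal X_i}\big(x_i-\alpha F_i(\mathbf y_i)\big)-x_i,\qquad\dot y_{ij}=-\beta\big[z_{ij}+a_{ij}(\hat y_{ij}-\hat x_j)\big]\quad\text{for all }j.$$
In (3), $(\hat x_i-x_i)^2$ replaces $e_{ii}^2$. The bounds (6) and (7) remain valid when $E$ also includes $|x_i-x_i^*|$ and $|\hat x_i-x_i^*|$.

**Proposition 15.** *For this version on $\mathcal G_N$ with $N\ge3$, let $x_1(0)=y_{11}(0)=y_{N1}(0)=1$, and let all other entries start at zero. For all $\alpha,\beta,\sigma_i>0$ and every sample path, $\mathcal B(0,1)=\Theta(\delta_0^{-1/2})$ as $\delta_0\to0$.*

**PROOF.** The upper bound is (7). Initially $\|\mathbf z_N\|=1$, so (6) gives $\|\mathbf z_N\|\ge1-Ct$, while the event errors of player $N$ are at most $Ct$. By (4), player $N$ is silent on an interval $[0,t_1]\subseteq[0,1]$, with $t_1>0$ independent of $\delta_0$.

Player 1 hears only player $N$. Initially $\hat{\mathbf y}_1=\hat{\mathbf y}_N$ and $\hat y_{1N}=\hat x_N$. So on $[0,t_1]$ the vector $\mathbf y_1$ is constant and $\mathbf z_1=0$, while $\dot x_1=-\alpha$. The trigger keeps $|\hat x_1-x_1|\le\nu\sqrt{\delta_0}$. This takes at least $\alpha t_1/(\nu\sqrt{\delta_0})-1$ broadcasts. ∎

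**Remark 16.** This initial state satisfies $y_{ii}(0)=x_i(0)$. From the same state, (1)–(3) makes only $O(\ln^N(1/\delta_0))$ broadcasts in unit time. With a separate self-estimate, an action can move without changing the player's own disagreement, so Lemma 5 fails. Enforcing $y_{ii}=x_i$ requires no extra communication and removes this possibility.

## 6 Conclusion and Future Work

We counted the broadcasts of stochastic event-triggered NE seeking in Lipschitz, strongly monotone games on strongly connected digraphs. When self-estimates equal actions, the disagreement term makes the count per unit time polylogarithmic in the ratio of the error to the floor. For $N\ge4$ and weights satisfying (12), the worst-case exponent is $N-2$, whatever the random process.

Several questions remain open. We have not determined the exponent for $N=3$, or whether the factor $\ln^2\Lambda$ is needed when $\sigma>\sigma_0$. Along a single infinite run we prove only a quadratic lower bound, whereas the upper bound for $N\ge4$ and $\sigma\le\sigma_0$ is $O(T^{N-1})$. The nested bursts of Theorem 13 start from a precisely aligned state, and it would be interesting to know whether randomization prevents such alignments from recurring.
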